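# Constrained Consensus-Based Optimization with Large Noise: Global Convergence and the Sharp Threshold at Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based optimization (CBO) minimizes a nonconvex function with particles that drift with strength $\lambda$ towards a weighted mean and diffuse with volatility $\sigma$. For the projected scheme with anisotropic noise on a convex domain, Beddrich, Chenchene, Fornasier, Huang and Wohlmuth proved global convergence when $2\lambda>\sigma^2$. They left open why larger noise works in their experiments. On bounded domains we prove convergence when $\lambda>\sigma^2\Lambda(K)$, where $\Lambda(K)$ is a Lyapunov exponent of the tangent cone at the minimizer. For polytopes this condition is also necessary for our estimate. It holds for **all** $\lambda,\sigma>0$ at interior minimizers, at smooth boundary points, on boxes, on the standard simplex, on $\ell^p$-balls and in the plane. It holds for every convex body in $\mathbb R^d$ exactly when $2\lambda\ge(1-2/d)\sigma^2$. On unbounded domains the optimal constant is $1-1/d$. Our estimates contain no time-discretization error and are uniform over large inverse temperatures.

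## 1 Introduction

We study the computation of
$$x^*=\arg\min_{x\in\overline{\mathcal D}}\mathcal E(x),$$
where $\mathcal D\subset\mathbb R^d$ is convex and $\mathcal E$ may be nonconvex and nonsmooth. CBO was introduced in [17], analyzed in the mean-field regime in [7], and equipped with anisotropic noise in [8]. Fornasier, Klock and Riedl [10] proved global convergence on $\mathbb R^d$. Bonandin, Riedl and Veneruso [4] obtained a mean-square estimate for the discrete algorithm. These proofs rest on the decay of a second moment, which for anisotropic noise requires $2\lambda>\sigma^2$.

Constraints have been treated by projection [1], penalization [5] and reflection [14]. The work closest to ours is that of Beddrich et al. [3], on the following scheme with time step $h$.

> **Algorithm: projected CBO.** Draw $X_0^1,\dots,X_0^N$ independently from $\rho_0$ and set
> $$X^i_{k+1}=\Pi_{\overline{\mathcal D}}\Big(X_k^i-\lambda h(X^i_k-m_k)+\sigma\sqrt h\,(X_k^i-m_k)\odot\xi^i_k\Big),\qquad m_k=\frac{\sum_iX_k^ie^{-\alpha\mathcal E(X^i_k)}}{\sum_ie^{-\alpha\mathcal E(X_k^i)}}.\tag{1.1}$$
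> Here $\lambda,\sigma,\alpha>0$, and the $\xi_k^i$ are independent standard Gaussian vectors.

Write $\overline X_k=\frac1N\sum_iX_k^i$. Theorem 1.1 of [3] states that, if $2\lambda>\sigma^2$ and $\alpha$ is large, then at a suitable finite time $kh=T_*$,
$$\mathbb E|\overline X_k-x^*|^2\le 3C_{\rm NA}\,h\log(1/h)+3C_{\rm MFA}N^{-1}+3\varepsilon.\tag{1.2}$$
The constant $C_{\rm NA}$ depends on $N$ and $\alpha$, and $C_{\rm MFA}$ is exponential in $\alpha$.

The experiments in [3, Section 6.1.1] show convergence well beyond the line $2\lambda=\sigma^2$, and the explanation is left there as an open question. In fact, Heuristic 2 of [3] is used with $\sigma^2=50\lambda$.

Other results for large $\sigma$ address different questions. Almost sure formation of consensus on $\mathbb R^d$ is studied in [13] for common noise and in [12] for independent noises. The papers [6, 9, 11] change the algorithm, by using the best particle as consensus point, a constant diffusion, or a truncated diffusion. We determine the admissible noise for (1.1) itself.

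> **Assumptions.**
>
> (A1) $\mathcal D$ is nonempty, open and convex.
>
> (A2) $\mathcal E$ is continuous on $\overline{\mathcal D}$ with a unique minimizer $x^*$, and $c_1|x|^2-c_2\le\mathcal E(x)-\mathcal E(x^*)\le c_2(1+|x|^2)$ for some $c_1,c_2>0$.
>
> (A3) $\rho_0$ is a law on $\overline{\mathcal D}$ with finite fourth moment, and $\rho_0(\mathcal D\cap B_r(x^*))>0$ for all $r>0$.

The growth bounds in (A2) are automatic on bounded domains. Positive initial mass near $x^*$ is also assumed in the detailed statements [3, Theorems 5.4, 5.7 and 5.8]. Some such hypothesis is needed, since Dirac masses are stationary. We do not need the Lipschitz continuity, the polynomial growth at $x^*$, or the sixteen moments used in [3].

Let $K$ be the tangent cone at $x^*$, that is, the closure of $\bigcup_{s>0}s(\overline{\mathcal D}-x^*)$. Let $Y^\theta$ solve $dY=Y\odot dB$ with normal reflection in $K$ and $Y_0=\theta$. Define
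$$\Lambda(K)=\lim_{t\to\infty}\frac1t\sup_{\theta\in K,\,|\theta|=1}\mathbb E\log|Y^\theta_t|.\tag{1.3}$$
The limit exists by Lemma 5.1. Our main result is the following.

**Theorem 1.1.** *Assume (A1)–(A3), let $\mathcal D$ be bounded, and suppose that*
$$\lambda>\sigma^2\Lambda(K).\tag{1.4}$$
*There are $C,\kappa,h_0>0$, depending only on $\mathcal D,x^*,\lambda,\sigma$, with the following property. For all $\varepsilon,T>0$ there are $\alpha_0,c>0$ such that*
$$\mathbb E|\overline X_k-x^*|^2\le\mathbb E\Big[\frac1N\sum_{i=1}^N|X_k^i-x^*|^2\Big]\le Ce^{-\kappa kh}+|\mathcal D|^2e^{-cN}+\varepsilon\tag{1.5}$$
*for all $\alpha\ge\alpha_0$, $N\ge1$, $h\le h_0$ and $kh\le T$.*

In many cases (1.4) is no restriction. Call a polyhedron *one-signed* if it has the form $\{x:l\le x\le u,\ Ax\le b\}$, where the bounds may be infinite and no column of $A$ has entries of both signs. Examples are boxes, the simplex $\{x\ge0,\sum_jx_j\le1\}$, packing polytopes, orthants, half-spaces and $\mathbb R^d$.

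**Theorem 1.2.** *Condition (1.4) holds whenever $2\lambda\ge(1-2/d)\sigma^2$, and hence always if $d\le2$. In each of the following cases $\Lambda(K)=-1/2$, so that (1.4) holds for all $\lambda,\sigma>0$:*

*(a) $x^*$ is an interior point, or a boundary point with a unique supporting hyperplane;*

*(b) $\overline{\mathcal D}$ is a one-signed polyhedron;*

*(c) $\mathcal D$ is invariant under each reflection $x_j\mapsto-x_j$.*

At other corners the noise can prevent convergence. We say that *the mean stays away from $x^*$* if there is $\varepsilon_0>0$ such that, for every $T>0$, there are $h_T,\alpha_T,N_T>0$ with
$$\mathbb E|\overline X_k-x^*|^2\ge\varepsilon_0\quad\text{for all }h\le h_T,\ \alpha\ge\alpha_T,\ N\ge N_T,\ kh\le T.\tag{1.6}$$

**Theorem 1.3.** *(i) Let $\overline{\mathcal D}$ be a bounded polytope and fix $\mathcal E$ satisfying (A2). If the conclusion of Theorem 1.1 holds for all $\rho_0$ satisfying (A3), with $C,\kappa,h_0$ independent of $\rho_0$, then (1.4) holds.*

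*(ii) If $2\lambda<(1-2/d)\sigma^2$, there is a simplex with a vertex $x^*$ such that, for all $\mathcal E,\rho_0$ satisfying (A2)–(A3), the mean stays away from $x^*$.*

On unbounded domains the second moment of a particle may grow, but the mean can still converge.

**Theorem 1.4.** *Assume (A1)–(A3). Suppose that $2\lambda>(1-1/d)\sigma^2$, or that $\overline{\mathcal D}$ is a one-signed polyhedron and $\lambda,\sigma>0$ are arbitrary. There are $C,\kappa,h_0>0$ such that, for all $\varepsilon,T>0$, there are $\alpha_0,C_*$ with*
$$\mathbb E|\overline X_k-x^*|^2\le Ce^{-\kappa kh}+C_*N^{-1}+\varepsilon$$
*for all $\alpha\ge\alpha_0$, $N\ge1$, $h\le h_0$ and $kh\le T$. If $2\lambda<(1-1/d)\sigma^2$, there is a cone with apex $x^*$ on which the mean stays away from $x^*$.*

These results improve (1.2) even when $2\lambda>\sigma^2$. The time step need not shrink with the accuracy, no constant grows as $\alpha\to\infty$, and on bounded domains the particle error is exponentially small.

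As in [3], the estimates hold on arbitrary finite horizons. The constant $c$ can be exponentially small in $d$, so we do not claim a theory for very few particles.

Sections 2 and 3 describe the proof. Section 4 reduces (1.1) to independent particles, and Section 5 proves convergence. Section 6 proves sharpness and treats the two heuristics of [3].

| Notation | Meaning |
|---|---|
| $x\odot y$, $\mathbf 1$ | componentwise product; the vector $(1,\dots,1)$ |
| $\lvert x\rvert$, $\lVert x\rVert_p$ | Euclidean norm; $\ell^p$-norm |
| $s^+$, $s^-$ | $\max(s,0)$; $\max(-s,0)$ |
| $\lvert\mathcal D\rvert$ | diameter of $\mathcal D$ |
| $\Pi_G$ | Euclidean projection onto the closed convex set $G$ |
| normal of $G$ at $y$ | a unit vector $n$ with $\langle n,z-y\rangle\le0$ for all $z\in G$ |

## 2 Architecture of the proof of the main result

The scheme commutes with translations. Unless stated otherwise, we therefore take $x^*=0$ and $\mathcal E(x^*)=0$.

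### 2.1 Step 1: freezing the consensus point

Replacing $m_k$ by the minimizer gives the *frozen chain* in $G=\overline{\mathcal D}$:
$$\widehat Z_{k+1}=\Pi_G(\widehat Z_k\odot\zeta_k),\qquad\zeta_k=(1-\lambda h)\mathbf 1+\sigma\sqrt h\,\xi_k.\tag{2.1}$$
We write $\widehat Z^y$ for the chain started at $y$, and $\zeta$ for one coordinate of $\zeta_k$. For every $\lambda$ and $\sigma$, the particles stay close to independent copies of this chain (Theorem 4.3).

### 2.2 Step 2: blow-up at the minimizer

For small $h$, the chain is close to the reflected diffusion
$$dZ_t=-\lambda Z_t\,dt+\sigma Z_t\odot dB_t-n_t\,d\ell_t,\qquad Z_t\in G.\tag{2.2}$$
Here $\ell$ is continuous and nondecreasing, it grows only when $Z_t\in\partial G$, and $n_t$ is a normal at $Z_t$. The coefficients are linear, so rescaling around $0$ only changes the domain. In the limit, $\overline{\mathcal D}$ becomes $K$ (Lemma 4.1).

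### 2.3 Step 3: large time analysis of the frozen chain

Condition (1.4) makes a small power of $|\widehat Z_k|$ contract near $0$. On a bounded domain the chain also reaches a neighborhood of $0$ with probability bounded below. These two facts give exponential decay in mean square (Proposition 5.3).

## 3 Main technical challenges

Without constraints, each coordinate of (2.2) decays almost surely at rate $\lambda+\sigma^2/2$. One cannot simply transfer this to a convex domain. Projection does not increase the Euclidean norm, but it moves mass between coordinates. Equation (5.1) below shows that noise contracts a vector concentrated on one coordinate and expands a vector spread over many. A corner can force the second situation. Proposition 5.2 shows, by a pathwise estimate on the reflection, that the cones of Theorem 1.2 cannot.

Several tools come from earlier work. The idea of replacing the consensus point by $x^*$, the quantitative Laplace principle, and the use of a bump function to retain mass are from [10], adapted to domains in [3]. We combine them with the Gaussian case of Wang's Harnack inequality [20] and a product supermartingale of the kind used for branching processes [16]. Formula (5.1) and the passage to small moments follow Khasminskii's theory for unreflected equations [15]. Dividing by a stochastic exponential is a standard substitution, used with reflection in [2]. Lemma 4.1 adapts estimates of Tanaka [19] and Słomiński [18] to varying domains.

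## 4 Well-posedness and many-particle limit

### 4.1 Well-posedness

We use (2.2) only when $G$ is a closed convex set with nonempty interior that contains $0$ and is either bounded or a cone. Normally reflected equations with Lipschitz coefficients in such sets have pathwise unique strong solutions [19, Theorem 4.1]. Let $Z^y$ be the solution started at $y$.

Convexity and Itô's formula give three standard facts:

- $e^{-\sigma^2t}|Z_t^y|^2$ is a supermartingale;
- $\sup_{t\le T}|Z^y_t|$ has moments of all orders;
- $\mathbb E|Z_t^y-Z_t^{y'}|^2\le e^{\sigma^2t}|y-y'|^2$.

When $G=K$ we write $Z^{K,y}$. In this case $\langle n_t,Z_t^{K,y}\rangle=0$, $Z^{K,sy}=sZ^{K,y}$ for $s>0$, and $Z_t^{K,\theta}$ has the law of $e^{-\lambda t}Y^\theta_{\sigma^2t}$.

The next lemma is proved in the Appendix.

**Lemma 4.1.** *Let $G_\nu\subset G$ be closed convex sets that contain $0$ and a common ball, with $\operatorname{dist}(x,G_\nu)\to0$ for every $x\in G$. Suppose $G_\nu\ni y_\nu\to y$, $h_\nu\to0$ and $k_\nu h_\nu\to t$. Run (2.1) in $G_\nu$ from $y_\nu$ with step $h_\nu$, driven by the increments of $B$. Then $\widehat Z_{k_\nu}\to Z^y_t$ in $L^2$.*

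### 4.2 Many-particle limit

In this subsection (A1)–(A3) hold and $\lambda,\sigma>0$ are arbitrary. Let $\mathcal F_k$ be the history up to step $k$.

**Proposition 4.2.** *For all $\delta,T>0$ there are $\alpha_0,c>0$ such that, for all $\alpha\ge\alpha_0$, $N\ge1$ and $h>0$,*
$$\mathbb P\big(|m_k|\le2\delta\text{ whenever }kh\le T\big)\ge1-e^{-cN}.$$

*Proof.* By (A2),
$$q:=\min\Big\{1,\inf_{x\in\overline{\mathcal D},\,|x|\ge\delta}\mathcal E(x)\Big\}>0,\qquad M:=\sup_{x\in\overline{\mathcal D}}|x|e^{-\mathcal E(x)}<\infty.$$
The open set $\{x\in\mathcal D:|x|<\delta,\ \mathcal E(x)<q/2\}$ has positive $\rho_0$-mass by (A3). It is a countable union of open cubes, so it contains a cube $Q=z+(-r,r)^d$ with $\rho_0(Q)>0$. Put
$$g(s)=\cos\Big(\frac{\pi s}{2r}\Big)1_{\{|s|<r\}},\qquad\phi(x)=\prod_{j=1}^dg(x_j-z_j)^2,\qquad S_k=\frac1N\sum_i\phi(X_k^i),$$
$$\vartheta=\frac{d\lambda^2}{\sigma^2}+\frac{9\pi^2\sigma^2\delta^2}{4r^2},\qquad c=\frac{e^{-\vartheta T}}4\int\phi\,d\rho_0,\qquad\alpha_0=\max\Big\{4,\frac4q\log\frac M{c\delta}\Big\}.$$

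**Mass in $Q$ controls the consensus point.** If $S_k\ge c$, at least $cN$ particles lie in $Q$. The denominator of $m_k$ is then at least $cNe^{-\alpha q/2}$. For $|x|\ge\delta$ and $\alpha\ge4$ we have $|x|e^{-\alpha\mathcal E(x)}\le Me^{-3\alpha q/4}$. Hence
$$S_k\ge c\quad\Longrightarrow\quad|m_k|\le\delta+Mc^{-1}e^{-\alpha q/4}\le2\delta.\tag{4.1}$$

**One step.** Let $\xi$ be a standard Gaussian variable. The function $g$ is the first Dirichlet eigenfunction of $(-r,r)$. Comparison with Brownian motion killed at $\pm r$ therefore gives
$$\mathbb Eg(s+b\xi)\ge e^{-\pi^2b^2/(8r^2)}g(s)\qquad(s,b\in\mathbb R).$$
For any $\beta\in\mathbb R$ we also have $\mathbb Eg(s+b\xi)=\mathbb E[g(s+b(\xi-\beta))e^{\beta\xi-\beta^2/2}]$. By Cauchy–Schwarz,
$$\mathbb E\big[g(s+b(\xi-\beta))^2\big]\ge e^{-\beta^2-\pi^2b^2/(4r^2)}g(s)^2.$$
Apply this in each coordinate with $\beta=\lambda\sqrt h/\sigma$ and $b=\sigma\sqrt h\,(X_k^i-m_k)_j$. If $X_k^i\in Q$ and $|m_k|\le2\delta$, then $|X_k^i-m_k|\le3\delta$. The projection does not decrease $\phi$, because it fixes $Q$ and $\phi$ vanishes outside $Q$. Thus
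$$\mathbb E[\phi(X_{k+1}^i)\mid\mathcal F_k]\ge e^{-\vartheta h}\phi(X_k^i)\quad\text{on }\{|m_k|\le2\delta\}.\tag{4.2}$$
For $X_k^i\notin Q$ this inequality is trivial.

**All steps.** Let $\tau=\min\{k:S_k<c\}$. For $kh\le T$ define
$$v_k=\tfrac12e^{-\vartheta(T-kh)},\qquad P_k=\prod_i\big(1-v_k\phi(X_k^i)\big).$$
Given $\mathcal F_k$, the updated particles are independent. By (4.1) and (4.2), $P_{k\wedge\tau}$ is a nonnegative supermartingale. Its initial expectation is $(1-2c)^N\le e^{-2cN}$.

On $\{\tau h\le T\}$, the inequality $1-s\ge e^{-2s}$ for $s\in[0,\frac12]$ gives $P_\tau\ge e^{-NS_\tau}\ge e^{-cN}$. Hence $\mathbb P(\tau h\le T)\le e^{-cN}$, and (4.1) finishes the proof. ∎

Let $\widehat Z^i$ be the chain (2.1) in $\overline{\mathcal D}$ started at $X_0^i$ and driven by $\xi^i$. These chains are independent and identically distributed.

**Theorem 4.3.** *For all $\varepsilon,T>0$ there are $\alpha_0,c,C_T>0$ such that the following holds for $\alpha\ge\alpha_0$, $N\ge1$ and $h\le1/\lambda$. There is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le e^{-cN}$ such that, for all $i$ and $kh\le T$,*
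$$\mathbb E\big[|X_k^i-\widehat Z_k^i|^21_{\mathcal A}\big]\le\varepsilon,\qquad\mathbb E|X_k^i-\widehat Z^i_k|^2\le\varepsilon+C_Te^{-cN/2}.$$

*Proof.* Put $e_k=X_k^i-\widehat Z_k^i$. The projection is nonexpansive and $\lambda h\le1$, so
$$\begin{aligned}\mathbb E[|e_{k+1}|^2\mid\mathcal F_k]&\le|(1-\lambda h)e_k+\lambda hm_k|^2+\sigma^2h|e_k-m_k|^2\\&\le(1+2\sigma^2h)|e_k|^2+(\lambda+2\sigma^2)h|m_k|^2.\end{aligned}$$
The events $\mathcal A_k=\{|m_j|\le2\delta\text{ for all }j<k\}$ decrease, and $\mathcal A_{k+1}\in\mathcal F_k$. Iteration gives
$$\mathbb E[|e_k|^21_{\mathcal A_k}]\le4\delta^2(\lambda+2\sigma^2)Te^{2\sigma^2T}.\tag{4.3}$$
Choose $\delta$ so that the right side equals $\varepsilon$, and let $\mathcal A$ be the event of Proposition 4.2. This proves the first estimate.

The second follows by Cauchy–Schwarz once the fourth moments are bounded uniformly in $\alpha,N,h$. The Gibbs weights decrease with the energy, so the weighted average of the energies is at most their plain average. Jensen's inequality and (A2) give
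$$|m_k|^2\le C\Big(1+\frac1N\sum_i|X_k^i|^2\Big).$$
By exchangeability, $\mathbb E|m_k|^4\le C(1+\mathbb E|X_k^1|^4)$. Expanding (1.1) and using $|\Pi_{\overline{\mathcal D}}x|\le|x|$ yields
$$\mathbb E|X_{k+1}^1|^4\le(1+Ch)\mathbb E|X_k^1|^4+Ch.$$
The same recursion holds for $\widehat Z^1$, and the required bounds follow. ∎

## 5 Global convergence to the minimizer

### 5.1 The exponent of the tangent cone

On a cone the reflection is orthogonal to the position. Hence $d|Y|^2=2\sum_jY_j^2\,dB_j+|Y|^2dt$. It follows that $|Y|^2$ is a stochastic exponential and never vanishes. With $\Theta=Y/|Y|$ and $|Y_0|=1$,
$$\log|Y_t|=\int_0^t\sum_j\Theta_{s,j}^2\,dB_{s,j}+\int_0^t\Big(\frac12-\|\Theta_s\|_4^4\Big)ds.\tag{5.1}$$

**Lemma 5.1.** *The limit (1.3) exists, and $-\frac12\le\Lambda(K)\le\frac12-\frac1d$. The upper bound is strict if $d\ge2$.*

*Proof.* By scaling and the Markov property, $t\mapsto\sup_\theta\mathbb E\log|Y^\theta_t|$ is subadditive. Since $1/d\le\|\Theta\|_4^4\le1$, it lies between $-t/2$ and $(\frac12-\frac1d)t$. Fekete's lemma gives the limit, the two bounds, and
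$$\Lambda(K)\le\sup_\theta\mathbb E\log|Y_1^\theta|.$$

The last expectation is continuous in $\theta$, by (5.1) and mean-square continuity in the initial point. So the supremum is attained. Suppose it equals $\frac12-\frac1d$ at $\theta$. Then $|\Theta_{t,j}|=d^{-1/2}$ for all $j$ and all $t\le1$, and continuity forces $\Theta_t=\theta$. For $d\ge2$, the process $Y_{t,1}/\theta_1-Y_{t,2}/\theta_2$ therefore vanishes on $[0,1]$. But its quadratic variation is $2\int_0^t|Y_s|^2ds>0$, a contradiction. ∎

Call $K$ *coherent* if each coordinate $j$ satisfies one of the following conditions for all $y\in K$ and all normals $n$ at $y$:
$$\text{(I) }\ n_jy_j\ge0,\qquad\text{(II) }\ n_j|y_j|\ge0,\qquad\text{(III) }\ n_j|y_j|\le0.$$
The choice of condition may depend on $j$, but not on $y$ or $n$.

**Proposition 5.2.** *If $K$ is coherent, then $\Lambda(K)=-1/2$.*

*Proof.* In the three cases let $g_j(s)$ be $s$, $s^+$ and $-s^-$, respectively. Then
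$$n_jg_j(y_j)=(n_jy_j)^+,\qquad(g_j^2)'=2g_j.$$
Put $\Gamma_j(t)=e^{B_{t,j}-t/2}$ and $U_j=Y_j/\Gamma_j$. Itô's formula gives $dU_j=-\Gamma_j^{-1}n_j\,d\ell$, so $U$ has finite variation. Since $g_j$ is positively homogeneous,
$$d\big(g_j(U_j)^2\big)=-2\Gamma_j^{-2}(n_jY_j)^+d\ell,\qquad d(U_j^2)\le2\Gamma_j^{-2}(n_jY_j)^-d\ell.$$
Orthogonality of $n$ and $Y$ means that $\sum_j(n_jY_j)^-=\sum_j(n_jY_j)^+$.

Fix $t$ and let $M_t=\max_j\sup_{s\le t}|B_{s,j}|$. On $[0,t]$, every ratio $\Gamma_i^{-2}/\Gamma_j^{-2}$ is at most $e^{4M_t}$. Therefore, as measures on $[0,t]$,
$$d|U|^2\le-e^{4M_t}\,d\sum_jg_j(U_j)^2.$$
The sum on the right is nonnegative and initially at most $1$. Hence $|U_t|^2\le1+e^{4M_t}$, and
$$|Y_t|\le\sqrt2\,e^{3M_t-t/2}.$$
Since $\mathbb EM_t=O(\sqrt t)$, we obtain $\Lambda(K)\le-1/2$. Lemma 5.1 gives equality. ∎

*Proof of Theorem 1.2.* The first assertion follows from Lemma 5.1. For the others we check coherence.

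(a) The cone is $\mathbb R^d$ or a half-space, so it has at most one normal.

(b) A normal of $K$ at $y$ has the form $A^{\mathsf T}\mu+w$, where $\mu\ge0$ and $w$ is supported on the coordinates with $y_j=0$. Thus (II) or (III) holds, according to the sign of column $j$.

(c) We use the original coordinates, in which $\mathcal D$ is symmetric. If $x_j^*=0$, then $K$ is invariant under the $j$-th reflection. Testing a normal at $y$ against the reflected point gives (I).

If $x_j^*\ne0$, then $K$ contains the vector with $j$-th entry $-2x_j^*$ and all other entries zero. Every normal of $K$ has nonpositive inner product with every element of $K$. So $n_jx_j^*\ge0$, and (II) or (III) holds. ∎

### 5.2 Global convergence on bounded domains

**Proposition 5.3.** *Let $\mathcal D$ be bounded and assume (1.4). There are $C,\kappa,h_0>0$ such that*
$$\mathbb E|\widehat Z_k^y|^2\le Ce^{-\kappa kh}\qquad\text{for all }y\in\overline{\mathcal D},\ h\le h_0,\ k\ge0.$$

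*Proof.* **Contraction in the cone.** By (1.4), there is $t_0>0$ such that $L_\theta:=\log|Z_{t_0}^{K,\theta}|$ has mean at most $-2$ for every unit $\theta\in K$. By (5.1), $L_\theta$ is the sum of a bounded term and a martingale with quadratic variation at most $\sigma^2t_0$. Hence $\sup_\theta\mathbb E[L_\theta^2e^{|L_\theta|}]<\infty$.

For $p\in(0,1)$ we have $e^{ps}\le1+ps+p^2s^2e^{|s|}$. We can therefore fix $p\in(0,1)$ such that
$$\mathbb E|Z^{K,\theta}_{t_0}|^p\le1-p\qquad\text{for all unit }\theta\in K.\tag{5.2}$$

**Contraction near the minimizer.** Put $k_h=\lceil t_0/h\rceil$. We claim that there are $r_0\in(0,\min\{1,|\mathcal D|\}]$ and $h_0\in(0,t_0]$ with
$$\mathbb E|\widehat Z^y_{k_h}|^p\le(1-p/2)|y|^p\qquad\text{for }y\in\overline{\mathcal D},\ |y|\le r_0,\ h\le h_0.\tag{5.3}$$
Otherwise (5.3) fails along sequences $0\ne y_\nu\to0$ and $h_\nu\to0$, and we may assume $y_\nu/|y_\nu|\to\theta$. The chain divided by $|y_\nu|$ is the chain (2.1) in $G_\nu=\overline{\mathcal D}/|y_\nu|$. These sets satisfy $\overline{\mathcal D}\subset G_\nu\subset K$ and approximate every point of $K$. By Lemma 4.1, the rescaled $p$-th moments converge to $\mathbb E|Z_{t_0}^{K,\theta}|^p$. This contradicts (5.2).

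**Reaching the minimizer.** Choose $\lambda'>\max\{\lambda,\sigma^2\}$ with $|\mathcal D|^2e^{-(\lambda'-\sigma^2)t_0}\le r_0^2/8$, and decrease $h_0$ so that $\lambda'h_0\le1$.

Let $\mathbb Q$ be the law obtained by shifting each coordinate of $\xi_0,\dots,\xi_{k_h-1}$ by $-(\lambda'-\lambda)\sqrt h/\sigma$. Under $\mathbb Q$ the chain has drift parameter $\lambda'$. Each step then multiplies its second moment by at most
$$(1-\lambda'h)^2+\sigma^2h\le e^{-(\lambda'-\sigma^2)h}.$$
By Markov's inequality, $\mathbb Q(|\widehat Z^y_{k_h}|\le r_0/2)\ge1/2$ for every $y\in\overline{\mathcal D}$.

Since $k_hh\le2t_0$, we have $\mathbb E(d\mathbb Q/d\mathbb P)^2\le e^{2dt_0(\lambda'-\lambda)^2/\sigma^2}$. Cauchy–Schwarz gives
$$\mathbb P\big(|\widehat Z_{k_h}^y|\le r_0/2\big)\ge\pi_0:=\tfrac14e^{-2dt_0(\lambda'-\lambda)^2/\sigma^2}.\tag{5.4}$$

**Conclusion.** Let $V(y)=\min\{|y|/r_0,1\}^p$. Use (5.3) when $|y|\le r_0$ and (5.4) otherwise. This gives
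$$\mathbb EV(\widehat Z_{k_h}^y)\le\beta V(y),\qquad\beta=\max\{1-p/2,\ 1-\pi_0(1-2^{-p})\}<1.$$
On $\overline{\mathcal D}$ we have $|y|^2\le|\mathcal D|^2V(y)\le|\mathcal D|^2$. By the Markov property,
$$\mathbb E|\widehat Z_k^y|^2\le|\mathcal D|^2\beta^{\lfloor k/k_h\rfloor}\le|\mathcal D|^2\beta^{-1}\beta^{kh/(2t_0)}.\qquad∎$$

*Proof of Theorem 1.1.* The first inequality in (1.5) is Jensen's. For the second, apply Theorem 4.3 with $\varepsilon/2$. Splitting according to $\mathcal A$ gives
$$\mathbb E|X_k^i|^2\le2\,\mathbb E|\widehat Z_k^i|^2+\varepsilon+|\mathcal D|^2e^{-cN}.$$
Proposition 5.3 bounds the first term. ∎

**Remark 5.4 (explicit rate on boxes).** On an axis-parallel box, $|\widehat Z_{k+1,j}|\le|\zeta_{k,j}||\widehat Z_{k,j}|$. Hence $\mathbb E|\widehat Z_k|^2\le|\mathcal D|^2(\mathbb E|\zeta|^p)^k$ for $0<p\le2$. Moreover,
$$\mathbb E|\zeta|^p=1-h\big(\lambda p+\tfrac12\sigma^2p(1-p)\big)+o(h).$$
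If $\sigma^2\ge2\lambda/3$, take $p=\frac12+\lambda/\sigma^2$. Then (1.5) holds with any
$$\kappa<\frac{(2\lambda+\sigma^2)^2}{8\sigma^2}.$$
Beyond the line $\sigma^2=2\lambda$, this guaranteed rate increases with the noise.

### 5.3 Global convergence on unbounded domains

**Proposition 5.5.** *Under either hypothesis of the convergence statement of Theorem 1.4, there are $C,\kappa,h_0>0$ with $\mathbb E|\widehat Z_k^y|\le Ce^{-\kappa kh}|y|$ for all $y\in\overline{\mathcal D}$, $h\le h_0$ and $k\ge0$.*

*Proof.* **Case $2\lambda>(1-1/d)\sigma^2$.** For a unit vector $\theta$ let $w=|\theta\odot\zeta_0|^2-1$. Uniformly in $\theta$,
$$\mathbb Ew=(\sigma^2-2\lambda)h+O(h^2),\qquad\mathbb Ew^2=4\sigma^2h\|\theta\|_4^4+O(h^2),\qquad\mathbb E|w|^3=O(h^{3/2}).$$
For $w\ge-1$ we have $\sqrt{1+w}\le1+w/2-w^2/8+w^3/16$. Thus
$$\mathbb E|\theta\odot\zeta_0|\le1-h\big(\lambda-\tfrac12\sigma^2(1-1/d)\big)+O(h^{3/2}).$$
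The projection does not increase the norm, so the claim follows by iteration.

**Case of a one-signed polyhedron.** The recursion commutes with coordinate reflections, so we may assume $A\ge0$. Choose $L\ge0$ with $La_j\ge\|a\|_1$ for every row $a$ of $A$ and every positive entry $a_j$ of that row. Define the convex function
$$V(y)=\sum_j\big(|y_j|+Ly_j^+\big).$$

We show that the projection does not increase $V$. Let $y=\Pi_{\overline{\mathcal D}}y'$. A subgradient $w$ of $V$ at $y$ is given by $w_j=1+L$, $0$ or $-1$, according as $y_j$ is positive, zero or negative. Let $a$ be the outward vector of a constraint active at $y$. Since $0$ is feasible, $\langle a,y\rangle\ge0$. There are three possibilities.

- If $a$ comes from a coordinate bound, then $\langle w,a\rangle\ge0$ by the choice of $w$.
- If $a$ is a row of $A$ and some $a_jy_j>0$, then $\langle w,a\rangle\ge La_j-\|a\|_1\ge0$.
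- Otherwise all $a_jy_j$ vanish, and $\langle w,a\rangle=0$.

The vector $y'-y$ is a nonnegative combination of such vectors $a$. Hence $V(y')\ge V(y)+\langle w,y'-y\rangle\ge V(y)$.

Finally, for every $y$,
$$\mathbb EV(y\odot\zeta_0)\le\big(\mathbb E\zeta^++(1+L)\mathbb E\zeta^-\big)V(y)=(1-\lambda h+o(h))V(y).$$
Since $V$ is comparable to the norm, iteration proves the claim. ∎

*Proof of Theorem 1.4, convergence.* Take $h_0\le1/\lambda$. By Jensen's inequality and independence of the frozen chains,
$$\mathbb E|\overline X_k|^2\le2\,\mathbb E|X_k^1-\widehat Z_k^1|^2+2\big(\mathbb E|\widehat Z_k^1|\big)^2+\frac2N\mathbb E|\widehat Z_k^1|^2.$$
For the first term, use Theorem 4.3 with $\varepsilon/2$ and the bound $e^{-cN/2}\le2/(cN)$. For the second, use Proposition 5.5. For the third, use $\mathbb E|\widehat Z_k^1|^2\le e^{\sigma^2T}\int|y|^2d\rho_0$. ∎

## 6 Sharpness and applications to the heuristics

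If $\overline{\mathcal D}$ is a polytope, it agrees with $K$ in a ball $B_{2r_0}(0)$. We fix such an $r_0$ in this section.

### 6.1 Necessity of the condition for polytopes

*Proof of Theorem 1.3(i).* Combine (1.5) with Theorem 4.3 by the triangle inequality in $L^2$. Take $\alpha$ large, let $N\to\infty$, and then let $\varepsilon\to0$. Since $T$ is arbitrary, this gives $\mathbb E|\widehat Z_k^1|^2\le Ce^{-\kappa kh}$ for all small $h$ and all $k$.

Let $\rho_0$ be the average of $\delta_y$ and the uniform law on $\mathcal D$. Lemma 4.1 then yields
$$\mathbb E|Z_t^y|^2\le2Ce^{-\kappa t}\qquad(y\in\overline{\mathcal D},\ t\ge0).\tag{6.1}$$

We transfer this bound to the cone. For a unit $\theta\in K$ and $R>1$, let $\tau_R$ be the first time at which $|Z^{K,\theta}|=R$. Up to $\tau_R$, pathwise uniqueness gives $(r_0/R)Z^{K,\theta}=Z^y$ with $y=r_0\theta/R$. The supermartingale maximal inequality and (6.1) give
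$$\mathbb P(\tau_R\le J)\le e^{\sigma^2J}R^{-2},$$
$$\mathbb P(j\le\tau_R\le j+1)\le\mathbb P\Big(\sup_{j\le s\le j+1}|Z_s^y|\ge r_0\Big)\le2Ce^{\sigma^2}r_0^{-2}e^{-\kappa j}.$$
Given $\eta>0$, choose first $J$ and then $R$ so that $\mathbb P(\tau_R<\infty)\le\eta$ for all $\theta$. Another application of (6.1) gives
$$\mathbb P\big(|Z_t^{K,\theta}|>e^{-\kappa t/4}\big)\le\eta+2C(R/r_0)^2e^{-\kappa t/2}.$$

By (5.1), the variables $t^{-1}\log|Z_t^{K,\theta}|+\kappa/4$, for $t\ge1$, are bounded in $L^2$ by a constant $C'$ independent of $\theta$ and $\eta$. They are positive only on the event just estimated. Apply Cauchy–Schwarz, take the supremum over $\theta$, and let $t\to\infty$. We obtain
$$-\lambda+\sigma^2\Lambda(K)+\kappa/4\le C'\sqrt\eta.$$
Letting $\eta\to0$ proves (1.4). ∎

### 6.2 Corners that repel the swarm

Set $\mu(K)=\max\{\|\theta\|_4^4:\theta\in K,\ |\theta|=1\}$.

**Proposition 6.1.** *Assume (A1)–(A3), and suppose that $K$ contains no line. The mean stays away from $x^*$ in each of the following cases:*

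*(a) $\overline{\mathcal D}$ is a bounded polytope and $2\lambda<(1-2\mu(K))\sigma^2$;*

*(b) $\overline{\mathcal D}=K$ and $2\lambda\le(1-\mu(K))\sigma^2$.*

*Proof.* We first show that, for some $c_0>0$,
$$\mathbb E|Z_t^y|\ge c_0|y|\qquad(y\in\overline{\mathcal D},\ t\ge0).\tag{6.2}$$

In case (b), formula (5.1) writes $|Z_t^y|/|y|$ as an exponential martingale of mean one, multiplied by
$$\exp\int_0^t\Big(\tfrac12\sigma^2\big(1-\|Z_s\|_4^4/|Z_s|^4\big)-\lambda\Big)ds\ \ge\ 1.$$
So (6.2) holds with $c_0=1$.

In case (a), let $\mathcal L=-\lambda y\cdot\nabla+\frac12\sigma^2\sum_jy_j^2\partial_j^2$. For small $p>0$ there is $b>0$ such that, on $K\setminus\{0\}$,
$$\mathcal L|y|^{-p}=-p|y|^{-p}\Big(\frac{\sigma^2}2\Big(1-(p+2)\frac{\|y\|_4^4}{|y|^4}\Big)-\lambda\Big)\le-b|y|^{-p}.$$
Let $W$ be a positive radial function, smooth away from $0$, equal to $|y|^{-p}$ for $|y|\le r_0/2$ and constant for $|y|\ge r_0$. Its normal derivatives vanish on $\partial\mathcal D\setminus\{0\}$, and $\mathcal LW\le-bW+C$.

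Apply Itô's formula to $e^{bt}W(Z_t^y)$, stopped when $|Z^y|\le1/j$, and let $j\to\infty$. This shows that $Z^y$ does not hit $0$ when $y\ne0$, and that $\mathbb EW(Z_t^y)\le W(y)+C/b$. On the bounded domain, $W$ is comparable to $|y|^{-p}$. Hence $\mathbb E|Z_t^y|^{-p}\le C'|y|^{-p}$, and Jensen's inequality gives (6.2).

We now return to the particles. The point $0$ is on the boundary, so (A3) gives $b_0:=\frac{c_0}2\int|y|\,d\rho_0>0$. By Lemma 4.1 and (6.2), for each $y$,
$$\liminf_{h\to0}\ \min_{kh\le T}\mathbb E|\widehat Z_k^y|\ge c_0|y|.$$
By Fatou's lemma, $\mathbb E|\widehat Z_k^1|\ge b_0$ for all $kh\le T$ once $h$ is small.

Since $K$ contains no line, there are a unit vector $u$ and $b_1>0$ with $\langle u,x\rangle\ge b_1|x|$ on $K$. For large $\alpha$ and $N$, Theorem 4.3 gives $\mathbb E\langle u,\overline X_k\rangle\ge b_0b_1/2$. This proves (1.6) with $\varepsilon_0=(b_0b_1/2)^2$. ∎

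*Proof of Theorem 1.3(ii) and of the last assertion of Theorem 1.4.* Let $K_\eta$ be the cone generated by the columns of $\mathbf 1\mathbf 1^{\mathsf T}+\eta I$, with $\eta>0$. It has nonempty interior and contains no line. Moreover, $\mu(K_\eta)\to1/d$ as $\eta\to0$. For small $\eta$, apply Proposition 6.1(a) to the simplex spanned by $0$ and these columns, or Proposition 6.1(b) to $K_\eta$. ∎

The failure concerns the particles and their mean. By Proposition 4.2, the consensus point stays near $x^*$ for every $\sigma$. Also, (1.6) takes $h$ small for a given horizon. It makes no assertion for fixed $h$ and $T\to\infty$.

### 6.3 Enhanced exploration and enhanced exploitation

Heuristic 2 of [3] sets $\sigma=S\sqrt{2\lambda}$, with $S=5$ recommended. Theorems 1.1 and 1.2 give convergence for every $S$, at small step size, on the boxes used in [3]. The orientation of the box matters.

**Example 6.2 (a rotated cube).** Let $H_4$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere, and put $H=H_4\otimes H_4\otimes H_4$. Then $H/8$ is orthogonal, and every row of $H$ sums to $8$. Take $\overline{\mathcal D}=(H/8)[0,1]^{64}$ and $x^*=0$.

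By orthogonality and the row sums, two distinct rows show the sign patterns $++,--,+-,-+$ in exactly $20,12,16,16$ columns. Let $\theta=Hz/8$ with $z\ge0$ and $|z|=1$. Let $w$ be the sum of $z_l^2$ over the columns where rows $i$ and $j$ agree. Since $z\ge0$, Cauchy–Schwarz gives
$$(\theta_i+\theta_j)^2\le\tfrac{20}{16}w,\qquad(\theta_i-\theta_j)^2\le1-w.$$
Thus $\theta_i^2+\theta_j^2\le5/8$ whenever $i\ne j$.

Let $a=\max_j\theta_j^2$. If $a\le5/16$, then $\|\theta\|_4^4\le5/16$. Otherwise $a\in[5/16,5/8]$, and convexity in $a$ gives
$$\|\theta\|_4^4\le a^2+(5/8-a)(1-a)\le25/64.$$
Hence $\mu(K)\le25/64$. By Proposition 6.1, the mean stays away from $x^*$ whenever $S^2>32/7$. This includes $S=5$.

Heuristic 1 of [3] removes this obstruction. Fix $\gamma\in(0,1)$ and put $R_k=\max_i|X_k^i-m_k|$. After each step (1.1), the heuristic projects all particles onto the closed ball with center $m_k$ and radius $\gamma R_k$. The particles remain in $\overline{\mathcal D}$ by convexity.

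**Proposition 6.3.** *Assume (A1)–(A3), let the support of $\rho_0$ have diameter at most $R$, and let $\lambda,\sigma,h>0$ be arbitrary. For $\varepsilon\in(0,R)$ put*
$$\nu=\min\{k:R_k\le\varepsilon\},\qquad k_*=\Big\lceil\frac{\log(R/\varepsilon)}{\log(2/(1+\gamma))}\Big\rceil.$$
*There are $\alpha_0,c>0$ such that, for all $\alpha\ge\alpha_0$ and $N\ge1$, the scheme with Heuristic 1 satisfies*
$$\mathbb P\Big(\nu\le k_*\ \text{ and }\ \max_i|X^i_\nu-x^*|\le2\varepsilon\Big)\ge1-e^{-cN}.$$

*Proof.* Use the proof of Proposition 4.2 with $\delta=\gamma(1-\gamma)\varepsilon/8$ and $T=k_*h$. For $k<\tau\wedge\nu$ we have $|m_k|\le2\delta$ and $\gamma R_k\ge3\delta$. The ball then contains $Q$, so the additional projection does not decrease $\phi$, and (4.2) remains valid.

Stop the supermartingale at $\tau\wedge\nu$. With probability at least $1-e^{-cN}$, we obtain $|m_k|\le2\delta$ for all $k\le\nu\wedge k_*$. On this event, for $k<\nu\wedge k_*$,
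$$R_{k+1}\le\gamma R_k+4\delta\le\tfrac{1+\gamma}2R_k.$$
Since $R_0\le R$, it follows that $\nu\le k_*$. Finally, $|X_\nu^i|\le\varepsilon+2\delta\le2\varepsilon$. ∎

## Appendix

### Proof of Lemma 4.1

Fix $T>t+1$ and let $\overline{B_a(v)}$ be the common ball. We omit the index $\nu$ on the chain and on $h$. All constants are independent of $\nu$, and all sums run over $kh\le T$. Write
$$\widehat Z_{k+1}=\widehat Z_k+\Delta_k-J_k,\qquad\Delta_k=\widehat Z_k\odot(\zeta_k-\mathbf 1).$$
The vector $J_k$ is zero or a positive multiple of a normal of $G_\nu$ at $\widehat Z_{k+1}$. Since $0\in G_\nu$, we have $\mathbb E|\widehat Z_{k+1}|^4\le(1+Ch)\mathbb E|\widehat Z_k|^4$. The fourth moments are therefore bounded up to time $T$.

**Total reflection.** The common ball gives $\langle J_k,\widehat Z_{k+1}-v\rangle\ge a|J_k|$. Hence
$$|\widehat Z_{k+1}-v|^2\le|\widehat Z_k+\Delta_k-v|^2-2a|J_k|.$$
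Summing over $k$,
$$2a\sum_k|J_k|\le|y_\nu-v|^2+2\sum_k\langle\widehat Z_k-v,\Delta_k\rangle+\sum_k|\Delta_k|^2.$$
The right side is bounded in $L^2$, by the moment bound and the orthogonality of martingale increments. Itô's formula for $|Z^y-v|^2$ shows in the same way that $\ell_T\in L^2$.

**Two small errors.** For $s\in[kh,(k+1)h)$ define
$$\overline Z_s=\widehat Z_k,\qquad\widetilde Z_s=\widehat Z_k-\lambda(s-kh)\widehat Z_k+\sigma\widehat Z_k\odot(B_s-B_{kh}).$$
Put
$$\omega=\sup_{s\le T}|\widetilde Z_s-\overline Z_s|,\qquad\eta=\sup_{s\le T}\operatorname{dist}(Z^y_s,G_\nu).$$
Summing fourth moments over the time intervals gives $\mathbb E\omega^4\le Ch$.

The distance functions are $1$-Lipschitz, so they tend to zero uniformly on compact subsets of $G$. Also $\eta\le\sup_{s\le T}|Z_s^y|$. By dominated convergence, $\eta\to0$ in $L^2$.

**Comparison.** Apply Itô's formula to $|e_s|^2$, where $e=\widetilde Z-Z^y$. Besides a martingale, there are three contributions.

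1. The drift and the Itô correction are at most $C(|e_s|^2+\omega^2)\,ds$.
2. Since $\overline Z_s\in G$, the reflection of $Z^y$ contributes $2\langle e_s,n_s\rangle\,d\ell_s\le2\omega\,d\ell_s$.
3. The jump at $s=(k+1)h$ contributes at most
$$2\langle J_k,Z_s^y-\widehat Z_{k+1}\rangle\le2\langle J_k,Z^y_s-\Pi_{G_\nu}Z_s^y\rangle\le2\eta|J_k|.$$

Gronwall's inequality and Cauchy–Schwarz now give
$$\sup_{s\le T}\mathbb E|e_s|^2\le C\Big(|y_\nu-y|^2+\mathbb E\omega^2+\mathbb E[\omega\ell_T]+\mathbb E\Big[\eta\sum_k|J_k|\Big]\Big)\longrightarrow0.$$
The lemma follows, because $\widetilde Z_{kh}=\widehat Z_k$ and $s\mapsto Z_s^y$ is continuous in $L^2$. ∎

## References

[1] H.-O. Bae, S.-Y. Ha, M. Kang, H. Lim, C. Min, J. Yoo. A constrained consensus based optimization algorithm and its application to finance. *Appl. Math. Comput.* 416 (2022).

[2] V. Barbu. The stochastic reflection problem with multiplicative noise. arXiv:1104.4604.

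[3] J. Beddrich, E. Chenchene, M. Fornasier, H. Huang, B. Wohlmuth. Constrained consensus-based optimization and numerical heuristics for the few particle regime. *J. Global Optim.* (2026). arXiv:2410.10361, whose numbering we use.

[4] S. Bonandin, K. Riedl, S. Veneruso. Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654.

[5] G. Borghi, M. Herty, L. Pareschi. Constrained consensus-based optimization. *SIAM J. Optim.* 33 (2023).

[6] J. Byeon, S.-Y. Ha, J.-H. Won. Discrete consensus-based optimization. arXiv:2403.03430.

[7] J. A. Carrillo, Y.-P. Choi, C. Totzeck, O. Tse. An analytical framework for consensus-based global optimization method. *Math. Models Methods Appl. Sci.* 28 (2018).

[8] J. A. Carrillo, S. Jin, L. Li, Y. Zhu. A consensus-based global optimization method for high dimensional machine learning problems. *ESAIM Control Optim. Calc. Var.* 27 (2021).

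[9] M. Fornasier, H. Huang, J. Klemenc, G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.

[10] M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. *SIAM J. Optim.* 34 (2024). See also: Convergence of anisotropic consensus-based optimization in mean-field law, *EvoApplications* (2022).

[11] M. Fornasier, P. Richtárik, K. Riedl, L. Sun. Consensus-based optimization with truncated noise. arXiv:2310.16610.

[12] S. Göttlich, J. Heieck, A. Neuenkirch. Exponential stability of finite-$N$ consensus-based optimization. arXiv:2510.19565.

[13] S.-Y. Ha, S. Jin, D. Kim. Convergence of a first-order consensus-based global optimization algorithm. *Math. Models Methods Appl. Sci.* 30 (2020).

[14] P. D. Hinds, A. Sharma, M. V. Tretyakov. Well-posedness and approximation of reflected McKean–Vlasov SDEs with applications. arXiv:2412.20247.

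[15] R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

[16] H. P. McKean. Application of Brownian motion to the equation of Kolmogorov–Petrovskii–Piskunov. *Comm. Pure Appl. Math.* 28 (1975).

[17] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27 (2017).

[18] L. Słomiński. Euler's approximations of solutions of SDEs with reflecting boundary. *Stochastic Process. Appl.* 94 (2001).

[19] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9 (1979).

[20] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109 (1997).
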